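# On the Prior Mass of Dependent Dirichlet Process Mixtures: Limits That Hold for Every Copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much mass a dependent Dirichlet process mixture can place near a homoscedastic regression density $g(y-m(x))$, where $m$ is $s$–Hölder on $[0,1]^p$, $\sqrt g$ is $\beta$–Hölder, and $g$ has exponential tails. For every choice of copulas, marginals and unimodal kernel, some such density has Hellinger $\epsilon$–balls of prior probability at most $\exp(-\epsilon^{-(1+p/s)/\beta})$, up to logarithmic factors in the exponent. For $\beta\le1$, the cost is the product of the entropies of the two unknown functions, whereas a prior that shares $m$ among its components pays their sum. The single–atoms process obeys the further bound $\exp(-\epsilon^{-2/\beta})$, even when $m$ is linear and known. For $\beta\le1$ we construct copulas that attain the resulting exponents. In that range, the same exponents give the best worst–case posterior contraction rates among processes that do not depend on the sample size and satisfy a moment condition and a condition on the sticks.

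**Keywords:** Density regression, Copulas, Small ball probabilities, Posterior contraction, Lower bounds, Stick–breaking processes

## 1 Introduction

This paper is concerned with the quantitative side of the support of priors for conditional densities. The dependent Dirichlet process (DDP) of MacEachern (1999) is the collection of random measures

$$G_x=\sum_{j\ge1}W_j(x)\,\delta_{\theta_j(x)},\qquad W_j(x)=V_j(x)\prod_{i<j}\{1-V_i(x)\}.$$

The sticks $V_j$ are iid processes with Beta$(1,\alpha_x)$ marginals. The atoms $\theta_j$ are iid processes with marginals $G_x^0$, independent of the sticks. Mixing a kernel over $G_x$ gives a random conditional density.

Barrientos, Jara and Quintana (2012) parameterized the DDP by the copulas of these processes. They proved that positive copula densities yield full weak support, and large Hellinger and Kullback–Leibler supports for the mixtures. Their results apply equally to the single–weights version (wDDP), whose sticks are constant in $x$, and to the single–atoms version ($\theta$DDP), whose atoms are constant in $x$. They proposed comparing the two simplified versions and studying the posterior asymptotically.

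Iturriaga, Sing Long and Jara (2022) extended the support theory to stronger topologies. Consistency for predictor–dependent mixtures was proved by Pati, Dunson and Tokdar (2013) and Norets and Pelenis (2014). Shen and Ghosal (2016) and Norets and Pati (2017) obtained adaptive rates for other conditional density priors. Wade, Inácio and Petrone (2023) compared dependent mixtures through their predictive distributions, and discussed the efficiency lost when many clusters are needed. To our knowledge, no limit on the prior mass or on the contraction rate of DDP mixtures has been shown to hold across all copulas. The closest result in spirit is that of Giordano, Ray and Schmidt-Hieber (2022), who showed that every centered Gaussian process prior is suboptimal for certain compositional regression functions.

We find such a limit in the model $Y=m(X)+e$, where the error $e$ has density $g$. Suppose that $m$ has smoothness $s$ on $[0,1]^p$, and that $\sqrt g$ has smoothness $\beta\le1$ and exponential tails. Say that a prior has exponent $\gamma$ if, in the worst case, it gives Hellinger $\epsilon$–balls probability $\exp(-\epsilon^{-\gamma+o(1)})$. The associated rate is $n^{-1/(2+\gamma)}$. For unimodal kernels we obtain the following.

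| Prior | Exponent | Associated rate for $p=1$, $s=2$, $\beta=1$ |
|---|---|---|
| One $m$ shared by all components | at most $\gamma_0=\max(1,p/s)/\beta$ | $n^{-1/3}$ |
| DDP or wDDP, best copulas and marginals | $\gamma_1=(1+p/s)/\beta$ | $n^{-2/7}$ |
| $\theta$DDP, best copulas and marginals | $\gamma_2=\max(\gamma_1,2/\beta)$ | $n^{-1/4}$ |

Thus no choice of copulas makes a DDP efficient for this model. Moreover, when $s>p$, the best single–atoms process is polynomially worse than the best single–weights process, although the support theorems treat them alike. Under two further conditions, and for priors that do not depend on $n$, the last two rows also give the best posterior contraction exponents.

The reason is that a copula describes dependence across predictor values within one component, while different components remain independent. If $K$ components are needed to represent $g$, and $m$ takes $N$ bits to describe, then those bits are paid for about $K$ times. The proof has to allow for indirect ways of carrying information, since a single stick rescales all later components and can switch them off.

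Section 2 describes the priors and the regression model. Section 3 contains the bounds, the copulas that attain them, the consequences for the posterior, and an extension to shared hyperparameters. Section 4 discusses open questions. Two auxiliary lemmas are proved in Appendix A.

## 2 Dependent mixtures and homoscedastic regression

### 2.1 The priors

Let $\mathscr X=[0,1]^p$. All processes are assumed jointly measurable. The bounds on prior mass use only the following structure.

**Definition 1.** *A mixture with independent components is a random conditional density*

$$f(y\mid x)=\sum_{j\ge1}W_j(x)\psi_j(y\mid x),\qquad W_j=V_jS_{j-1},\qquad S_j=\prod_{i\le j}(1-V_i),$$

*with $y\in\mathbb R$, $x\in\mathscr X$ and $V_j(x)\in[0,1]$, such that:*

*(i) $\psi_j(\cdot\mid x)$ is a density that is nondecreasing to the left, and nonincreasing to the right, of a point $\mu_j(x)$;*

*(ii) the pairs of processes $\xi_j=(V_j,\mu_j)$, $j\ge1$, are independent.*

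*The mixture has single atoms if every $\mu_j$ is constant in $x$.*

With a unimodal location–scale kernel, this covers the three versions of the DDP and the dependent stick–breaking processes of Barrientos et al. (2012), for arbitrary copulas and marginals. It also covers kernel and probit stick–breaking mixtures with fixed hyperparameters. The scales and shapes of the $\psi_j$ may depend on each other in any way, so a common random bandwidth is allowed.

### 2.2 The regression model

Let $C^s$ denote the space of functions with finite Hölder norm of order $s$, so that $C^1$ consists of the bounded Lipschitz functions. Let $\mathscr F(s,\beta)$ be the set of conditional densities

$$f_0(y\mid x)=g(y-m(x)),\qquad m\in C^s(\mathscr X),\qquad \sqrt g\in C^\beta(\mathbb R),$$

such that $g(y)\le Ce^{-c|y|}$ for some $C,c>0$.

For densities on $\mathbb R$, put $h^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$ and $g(A)=\int_Ag$. For conditional densities, put

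$$d_H^2(f,f')=\int_{\mathscr X}h^2\{f(\cdot\mid x),f'(\cdot\mid x)\}\,dx,\qquad d_{KL}(f_0,f)=\iint f_0\log\frac{f_0}{f}\,dy\,dx .$$

Our main object is

$$R(\epsilon)=-\log P\{d_H(f,f_0)\le\epsilon\},$$

where $P$ is the prior probability. The density $f_0$ lies in the $d_H$–support exactly when $R(\epsilon)<\infty$ for all $\epsilon>0$.

The exponents $\gamma_0,\gamma_1,\gamma_2$ are those of Section 1. The $N(0,\sigma^2)$ density is $\phi_\sigma$, with $\phi=\phi_1$, and $\Phi$ is the standard normal distribution function. Constants $C$ and $c$ may change from line to line.

## 3 The main results

### 3.1 Preliminaries

We draw the true density at random from a hypercube, as in Assouad (1983), and split the components at random into $K$ groups. We show that if the mixture is close to the truth, each group alone recovers a fixed fraction of the coordinates. The first lemma turns this into a probability bound. It is in the spirit of the direct–sum arguments of communication complexity (Bar-Yossef et al. 2004).

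**Lemma 1.** *Let $\xi_1,\xi_2,\ldots$ be independent under $P$. Let $U$ be an auxiliary random element with law $P^*$, defined on a separate space, which includes a partition of $\mathbb N$ into $K$ groups. For each $\omega$ in a finite set $\Omega$, let $B_\omega$ be an event of the prior space. For $r=1,\ldots,K$, let $Z_r(\omega)\in[0,N]$ be a function of $U$ and of the $\xi_j$ in group $r$. Assume that, for every $r$:*

*(i) $E^*Z_r(\omega)\ge N/8$ on $B_\omega$;*

*(ii) $|\Omega|^{-1}\sum_\omega\exp\{64Z_r(\omega)\}\le e^{2N}$ everywhere.*

*Then the fraction of $\omega\in\Omega$ with $P(B_\omega)>e^{-KN}$ is at most $16e^{-N}$.*

**Proof:** For fixed $U$, let $A_\omega=\{\sum_rZ_r(\omega)\ge KN/16\}$. The $Z_r(\omega)$ are then independent under $P$. Markov's inequality and the arithmetic–geometric mean inequality give

$$P(A_\omega)^{1/K}\le e^{-4N}\,\frac1K\sum_{r=1}^KE\exp\{64Z_r(\omega)\}.$$

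By (ii), the average of the left side over $\omega$ is at most $e^{-2N}$.

Since $\sum_rZ_r\le KN$, condition (i) implies $P^*(A_\omega)\ge1/16$ at every point of $B_\omega$. Hence, when $P(B_\omega)>0$,

$$E^*\big[P(A_\omega)^{1/K}\big]\ge P(B_\omega)^{1/K-1}E^*P(A_\omega\cap B_\omega)\ge\tfrac1{16}P(B_\omega)^{1/K}.$$

The average of $P(B_\omega)^{1/K}$ is therefore at most $16e^{-2N}$. Markov's inequality over $\omega$ completes the proof. $\square$

We next construct the error densities. At level $l\ge2$, set

$$K=2^l,\qquad q=l^4,\qquad w=\frac1{qK},\qquad\Delta=w^{2\beta}l^{-6}.$$

We attach the subscript $l$ to these quantities when several levels appear. Partition $[4l,4l+1)$ into the *cells*

$$I_{k,a}=4l+k/K+aw+[0,w),\qquad 0\le k<K,\quad0\le a<q,$$

and let $M_{k,a}$ be the middle third of $I_{k,a}$.

Fix a smooth function $\kappa\ge0$ supported in $[1/3,2/3]$, with $\int\kappa^2=1$. For a *pattern* $\mathbf a=(a_k)\in\{0,\ldots,q-1\}^K$, define

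$$u_{l,\mathbf a}(y)=\frac{w^\beta}{l}\sum_{k=0}^{K-1}\kappa\Big(\frac{y-\min I_{k,a_k}}{w}\Big).$$

Then $\int u_{l,\mathbf a}^2=\Delta$. Given one pattern $\mathbf a^{(l)}$ for each level, let

$$g=c_g\Big(\sqrt\phi+\sum_{l\ge2}u_{l,\mathbf a^{(l)}}\Big)^2. \tag{1}$$

The normalizing constant satisfies $1/3\le c_g\le1$.

The functions $u_{l,\mathbf a^{(l)}}$ have bounded $C^\beta$ norms, and their supports are at distance at least 3 from each other. Hence $\sqrt g\in C^\beta$. Also, $g$ is infinitely differentiable and $\phi/3\le g\le Ce^{-c|y|}$. In particular, its translates satisfy the conditions on the true densities in Theorem 5 of Barrientos et al. (2012), with the normal kernel.

Put $H=\{|y|\ge4l-1\}$. We say that a density $g^*$ *has pattern $\mathbf a$ at level $l$* if

$$\min_kg^*(M_{k,a_k})\ge\frac\Delta{3K},\qquad\sum_kg^*(I_{k,a_k}\setminus M_{k,a_k})\le\frac\Delta l,\qquad g^*(H)\le C_0\Delta . \tag{2}$$

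We have $\Delta_{l+1}\le4^{-\beta}\Delta_l$, and the normal mass of $\{|y|\ge4l-2\}$ is $o(\Delta_l/l)$. Thus, for a suitable $C_0=C_0(\beta)$ and all large $l$, the density (1) has pattern $\mathbf a^{(l)}$. If $\mathbf a^{(l)}=\mathbf 0$ and $0\le a<q$, then $g(\cdot-aw)$ has pattern $(a,\ldots,a)$.

We now describe how a group of components reads a pattern. Fix a level $l$ and a centering function $m_*$. An index $j$ *lies in* a cell at $x$ if $\mu_j(x)-m_*(x)$ belongs to that cell. Put

$$\tau=\frac{\Delta}{48K},\qquad T=\lceil\log_2(1/\tau)\rceil=O(l).$$

Under $P^*$, each index $j$ receives a group $r_j$ uniform on $\{1,\ldots,K\}$ and a number $U_j$ uniform on $(0,1)$, all independently.

For $0\le t<T$, call $j$ *$t$–marked* at $x$ if it lies in some cell and $U_j\le2^{-t}V_j(x)/\tau$. For each $t$, take the first $l^2$ indices of group $r$ that are $t$–marked, or all of them if there are fewer. Let the *list* $L_r(x)$ be the set of cells in which these indices lie. Then

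$$|L_r(x)|\le Tl^2=o(q), \tag{3}$$

and $L_r(x)$ depends on the mixture only through the $\xi_j$ in group $r$.

The purpose of $t$ is to guess the factor $S_{j-1}(x)$, which the group cannot see. Call $j$ *active* at $x$ if it is $t$–marked for a value $t<T$ with $2^{-t-1}<S_{j-1}(x)\le2^{-t}$.

**Lemma 2.** *The following holds for all $l$ larger than a constant depending only on $\beta$. Fix a realization of a mixture satisfying Definition 1(i), a point $x$ and a group $r$. Suppose that $g^*$ has pattern $\mathbf a$ and that*

$$h^2\{f(\cdot+m_*(x)\mid x),\,g^*\}\le\Delta/l .$$

*(a) For at least $K/2$ values of $k$,*

$$\sum_{j\text{ lying in }I_{k,a_k}}P^*\{j\text{ is active and }r_j=r\}\ge\frac1K .$$

*(b) With $P^*$–probability at least $1-Te^{-l^2}$, the list $L_r(x)$ contains the cell of every active index of group $r$.*

**Proof:** By translation we may take $m_*(x)=0$, and we omit $x$ from the notation.

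For (a), write $I_k=I_{k,a_k}$ and $M_k=M_{k,a_k}$. By (2), each $k$ with $f(M_k)<\Delta/(12K)$ contributes at least

$$\big\{\sqrt{g^*(M_k)}-\sqrt{f(M_k)}\big\}^2\ge\frac{\Delta}{12K}$$

to $h^2(f,g^*)$. There are therefore at most $12K/l$ such $k$.

For every set $A$,

$$f(A)\le2g^*(A)+2h^2(f,g^*). \tag{4}$$

Hence $\sum_kf(I_k\setminus M_k)\le4\Delta/l$, and at most $96K/l$ values of $k$ have $f(I_k\setminus M_k)>\Delta/(24K)$. For large $l$, at least $K/2$ values of $k$ belong to neither exceptional set. Fix one of them.

If $\mu_j\notin I_k$, then $\psi_j$ is monotone on $I_k$, so $\psi_j(M_k)\le\psi_j(I_k\setminus M_k)$. It follows that

$$\sum_{j:\,\mu_j\in I_k}W_j\ge f(M_k)-f(I_k\setminus M_k)\ge\frac\Delta{24K}=2\tau .$$

The indices with $S_{j-1}\le2^{-T}$ have total weight at most $\tau$. The other indices lying in $I_k$ thus have total weight at least $\tau$. Each of them is active and in group $r$ with probability at least $K^{-1}\min(1,W_j/\tau)$. Summing proves (a).

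For (b), suppose that $\mu_j\ge4l$. Monotonicity gives $\psi_j(H^c)\le(8l-2)\,\psi_j([4l-1,4l])$, so $\psi_j(H)\ge1/(8l)$. By (2) and (4),

$$\sum_{j:\,\mu_j\ge4l}W_j\le8l\,f(H)\le Cl\Delta .$$

Fix $t<T$. The indices with $S_{j-1}>2^{-t-1}$ form an initial segment of $\mathbb N$, on which $2^{-t}V_j\le2W_j$. The number of $t$–marked indices of group $r$ in this segment is a sum of independent indicators. Its mean is at most $2Cl\Delta/(K\tau)\le C'l$. It therefore reaches $l^2$ with probability at most

$$(C'l)^{l^2}/(l^2)!\le e^{-l^2}.$$

If it does not, all these indices contribute their cells to $L_r(x)$. A union bound over $t$ proves (b). $\square$

### 3.2 Bounds on the prior mass for every copula

In the first theorem the error density is fixed, so the prior may be designed with full knowledge of it.

**Theorem 1.** *Let $s,\beta>0$. There are a positive, infinitely differentiable density $g$ and a probability law $\nu$ for $m$, with $f_0(y\mid x)=g(y-m(x))\in\mathscr F(s,\beta)$, such that the following holds. For every mixture with independent components, and for $\nu$–almost every $m$,*

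$$R(\epsilon)\ge\epsilon^{-(1+p/s)/\beta}\,\{\log(1/\epsilon)\}^{-C}$$

*for all sufficiently small $\epsilon$. The constant $C$ depends only on $p$, $s$ and $\beta$.*

**Proof:** Let $g$ be given by (1) with all patterns equal to $\mathbf 0$.

At level $l$, divide $\mathscr X$ into $N=n_l^p$ cubes of side $1/n_l$, where $n_l=\lceil(K/l^2)^{1/s}\rceil$. Fix a smooth function $\chi$ with compact support in $(0,1)^p$ and equal to one on $[1/4,3/4]^p$. Let $\chi_{l,i}$ be its copy rescaled to cube $i$, and let $Q_i$ be the corresponding copy of $[1/4,3/4]^p$. Define $\nu$ as the law of

$$m=\sum_{l\ge2}m_l,\qquad m_l=w_l\sum_{i=1}^{N_l}\omega_{l,i}\,\chi_{l,i},$$

where the $\omega_{l,i}$ are independent and uniform on $\{0,\ldots,q_l-1\}$. Since $\|m_l\|_{C^s}\le Cn_l^s/K_l\le Cl^{-2}$, we have $m\in C^s$.

Fix a large $l$ and condition on all other levels. Use the centering function $m_*=m-m_l$, which does not depend on $\omega=(\omega_{l,1},\ldots,\omega_{l,N})$. Put

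$$\epsilon_l=\sqrt\Delta/l,\qquad B_\omega=\{d_H(f,f_0)\le\epsilon_l\}.$$

Add to the auxiliary randomness independent points $x^{(i)}$, uniform on $Q_i$. Define

$$Z_r(\omega)=\#\{i\le N:\ I_{k,\omega_{l,i}}\in L_r(x^{(i)})\text{ for some }k\}.$$

The lists do not depend on $\omega$. By (3), the average of $\exp\{64Z_r(\omega)\}$ over $\omega$ is at most

$$(1+e^{64}Tl^2/q)^N\le e^N. \tag{5}$$

This gives condition (ii) of Lemma 1.

For condition (i), fix a realization in $B_\omega$. Call $x$ *good* if $h^2\{f(\cdot\mid x),f_0(\cdot\mid x)\}\le\Delta/l$. The points that are not good have Lebesgue measure at most $1/l$. The expected number of good $x^{(i)}$ is therefore at least $N(1-2^p/l)$.

For $x\in Q_i$, the centered true density is $g(\cdot-\omega_{l,i}w)$, which has the constant pattern $\omega_{l,i}$. Condition on a good $x^{(i)}$. The events in Lemma 2(a) are independent across $j$, and over all $k$ their probabilities add up to at least $1/2$. Together with Lemma 2(b), this shows that $i$ is counted in $Z_r(\omega)$ with probability at least

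$$1-e^{-1/2}-Te^{-l^2}\ge1/3 .$$

Thus $E^*Z_r(\omega)\ge N/8$ for large $l$.

Lemma 1 now gives $\nu\{R(\epsilon_l)<K_lN_l\}\le16e^{-N_l}$. By the Borel–Cantelli lemma, for $\nu$–almost every $m$ and all large $l$,

$$R(\epsilon_l)\ge K_lN_l\ge2^{l(1+p/s)}\,l^{-2p/s}.$$

Finally, $\epsilon_l=2^{-\beta l}l^{-4\beta-4}$ and $R$ is nonincreasing. For a given $\epsilon$, take the largest $l$ with $\epsilon\le\epsilon_l$. $\square$

A moving atom can follow one feature of $g$ as $x$ varies. A fixed atom is passed by all the features in turn, and its stick has to account for each of them. This gives a second bound, for which the regression function is known.

**Theorem 2.** *Let $\beta>0$ and $f_0(y\mid x)=g(y-x_1)$, so that $f_0\in\mathscr F(s,\beta)$ for every $s>0$ when $g$ has the form (1). Draw the patterns in (1) independently and uniformly. For every mixture with independent components and single atoms, and for almost every $g$,*

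$$R(\epsilon)\ge\epsilon^{-2/\beta}\,\{\log(1/\epsilon)\}^{-C}$$

*for all sufficiently small $\epsilon$. The constant $C$ depends only on $\beta$.*

**Proof:** Fix a large $l$, condition on the other patterns, and write $\omega=\mathbf a^{(l)}$. Take $N=K$ and $m_*(x)=x_1$. Define $\epsilon_l$, $B_\omega$ and good points as before.

Let $x^{(0)}$ be uniform on $[0,1/K]\times[0,1]^{p-1}$. For $0\le i<K$, put $x^{(i)}=x^{(0)}+(i/K,0,\ldots,0)$. Define

$$Z_r(\omega)=\#\Big\{k:\ I_{k,\omega_k}\in\bigcup_{i<K}L_r(x^{(i)})\Big\}.$$

Let $\ell_k$ be the number of cells with first index $k$ in this union. Then $\sum_k\ell_k\le KTl^2$. The average of $\exp\{64Z_r(\omega)\}$ is at most $\prod_k(1+e^{64}\ell_k/q)\le e^K$, which gives condition (ii) of Lemma 1.

Fix a realization in $B_\omega$ and condition on $x^{(0)}$. Let $D$ be the number of good points among the $x^{(i)}$. Let $D_k\le K$ be the number of good points at which $k$ satisfies the inequality in Lemma 2(a). Then $\sum_kD_k\ge DK/2$.

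Since $\mu_j$ is constant, the index $j$ lies in a given cell at no more than one of the $x^{(i)}$. For fixed $k$, the events that Lemma 2(a) provides at different points thus involve different indices, and so they are independent. At least one of them occurs with probability at least $1-e^{-D_k/K}\ge D_k/(2K)$. Applying Lemma 2(b) at all good points, we obtain

$$E^*\{Z_r(\omega)\mid x^{(0)}\}\ge D/4-K^2Te^{-l^2}.$$

Since $E^*D\ge K(1-1/l)$, condition (i) holds for large $l$.

Lemma 1 and the Borel–Cantelli lemma give $R(\epsilon_l)\ge K_l^2=4^l$ for all large $l$, almost surely. The passage to all small $\epsilon$ is as in Theorem 1. $\square$

### 3.3 Copulas that attain the bounds

For $\beta\le1$, the two bounds account for the entire polynomial loss. A wDDP is a DDP with comonotone stick copulas, so the first part of the next theorem also settles the general version.

**Theorem 3.** *Let $s>0$, $0<\beta\le1$ and $\alpha>0$. Take the kernel $\phi_\sigma(y-\mu)$, the precision $\alpha$, and the centering measure under which $\mu$ and $\log\sigma$ are independent standard normal variables. There are copulas for which the wDDP mixture satisfies*

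$$R(\epsilon)\le\epsilon^{-\gamma_1}\{\log(1/\epsilon)\}^{C}$$

*for every $f_0\in\mathscr F(s,\beta)$ and all sufficiently small $\epsilon$. There are also copulas for which the $\theta$DDP mixture satisfies this bound with $\gamma_2$ in place of $\gamma_1$.*

**Proof:** We first build a process with prescribed marginals that favors prescribed paths. Let $F$ be the standard normal or the Beta$(1,\alpha)$ distribution function. For $l\ge1$, let $\mathscr A_l$ be a nonempty finite set of measurable functions on $\mathscr X$. Draw a label $A=(l,a)$, with $a\in\mathscr A_l$, with probability

$$\pi(l,a)\propto4^{-l}|\mathscr A_l|^{-2}.$$

Then $\pi(l,a)\ge4^{-l}|\mathscr A_l|^{-2}$ and $\sum\pi^{1/2}<\infty$.

Draw an independent uniform variable $U$ on $(0,1)$, and put

$$\zeta(x)=F^{-1}\big(\{U+F(a(x))\}\bmod1\big), \tag{6}$$

with the convention $F^{-1}(0)=0$. Each $\zeta(x)$ has distribution $F$, and the finite–dimensional laws of $F(\zeta)$ form a consistent family of copulas. For $t>0$ and $a\in\mathscr A_l$,

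$$P\{\|\zeta-a\|_\infty\le t\}\ge\pi(l,a)\inf_x\{F(a(x)+t)-F(a(x))\}. \tag{7}$$

We also need two elementary inequalities. For two stick–breaking mixtures at the same $x$,

$$\|f-f'\|_1\le\sum_{j\le J}\big(2|V_j-V_j'|+\|\psi_j-\psi_j'\|_1\big)+2S_J'. \tag{8}$$

This follows by selecting a component of each mixture with the same sequence of uniform variables. Differentiating the normal density in $\mu$ and $\log\sigma$ gives

$$\|\phi_\sigma(\cdot-\mu)-\phi_{\sigma'}(\cdot-\mu')\|_1\le|\mu-\mu'|/\sigma'+|\log(\sigma/\sigma')|. \tag{9}$$

Put $\delta=2^{-l}$. For large $l$, Lemma 3 in Appendix A provides $\hat m\in\mathscr M_l$ and $\lambda\in\mathscr L_l$ such that

$$\hat f(y\mid x)=\sum_{|k|\le l^2/\delta}\lambda_k\,\phi_{l\delta}(y-\hat m(x)-k\delta)\quad\text{satisfies}\quad d_H^2(\hat f,f_0)\le Cl^3\delta^{2\beta}. \tag{10}$$

The function $\hat m$ takes values in $\delta\mathbb Z\cap[-2l,2l]$. We can therefore write $\hat f$ in two ways as a mixture of $J\le Cl^2/\delta$ components:

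- with constant weights $\lambda_k$ and moving locations $\hat m(x)+k\delta$;
- with fixed locations $k\delta$, $|k|\delta\le l^2+2l$, and weights $\lambda_{k-\hat m(x)/\delta}$, where $\lambda$ is extended by zero.

In either case, enumerate the components and let $v_1,\ldots,v_J$ be the corresponding sticks, with $0/0=1$. Then $v_J=1$.

For the wDDP, let the scales be constant in $x$ and draw the locations from (6), with

$$\mathscr A_l=\{\hat m+k\delta:\ \hat m\in\mathscr M_l,\ |k|\le l^2/\delta\}.$$

By Lemma 3, $\log|\mathscr A_l|\le Cl^C\delta^{-p/s}$.

For the $\theta$DDP, draw the sticks from (6). Let $\mathscr A_l$ consist of the zero function and all functions $(1-\delta^4)v_j$ that arise from the second representation, as $\hat m$, $\lambda$ and $j$ vary. Here $\log|\mathscr A_l|\le Cl^C(\delta^{-p/s}+\delta^{-1})$.

In both cases, consider the event that the first $J$ sticks, locations and log–scales are uniformly within $2\delta^4$ of their targets. On this event, (8) and (9) give $d_H^2(f,\hat f)\le CJ\delta^3\le Cl^2\delta^2$, and hence $d_H^2(f,f_0)\le Cl^3\delta^{2\beta}$.

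An interval of length $\delta^4$ in $[0,1]$ has Beta probability at least $e^{-Cl}$. An interval of that length in $[-Cl^2,Cl^2]$ has normal probability at least $e^{-Cl^4}$. By (7) and independence, the event has probability at least

$$\exp\{-CJ(l^4+\log|\mathscr A_l|)\}.$$

Choosing the smallest large $l$ with $Cl^3\delta^{2\beta}\le\epsilon^2$ gives both assertions. $\square$

For comparison, draw a single $\hat m$ from $\pi$, with $\mathscr A_l=\mathscr M_l$, and use it to shift an ordinary Dirichlet process mixture. The same proof pays for $\hat m$ only once and gives $R(\epsilon)\le\epsilon^{-\gamma_0}\{\log(1/\epsilon)\}^C$. This supports centering a dependent process on a shared regression function, as in Griffin and Steel (2010).

The approximants in (10) also form $\epsilon$–nets whose log–cardinality is $\epsilon^{-\gamma_0}$ up to logarithms. The estimators of Birgé (1983) therefore converge at the rate $n^{-1/(2+\gamma_0)}$, up to logarithms.

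### 3.4 Posterior contraction

Let $(X_i,Y_i)$, $i\le n$, be iid, with $X_i$ uniform on $\mathscr X$ and conditional density $f_0$. Write $E_0$ for expectation under this law, $\Pi$ for the prior law of $f$, and $\Pi_n$ for the posterior.

In this subsection the prior is a DDP mixture, in any of its three versions, that does not depend on $n$. It has a unimodal location–scale kernel $\psi(y,\theta)$, and $\alpha_x$ is bounded away from $0$ and $\infty$. We impose two conditions.

**(A)** For every $k\ge1$ there is a constant $C_k$ such that, for all $x$ and $y$,

$$\int\big\{\log_+(1/\psi(y,\theta))\big\}^k\,G_x^0(d\theta)\le C_k(1+|y|)^{C_k}.$$

**(B)** There is a constant $C$ such that $P\{\int V_1(x)\,dx\le t\}\ge t^C$ for all small $t>0$.

Neither condition involves the copulas of the atoms. Condition (A) holds for normal and Student kernels when the centering measure is fixed, with a normal location and an inverse gamma or lognormal variance.

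Condition (B) always holds for the wDDP. It also holds when the sticks have the copulas of a standardized Gaussian process $Z$ with continuous paths and a nonnegative correlation function $\varrho$. This includes the Matérn, powered exponential and spherical families. Indeed, $x\mapsto\int\varrho(x,x')\,dx'$ lies in the Cameron–Martin space and is bounded away from zero. Shifting by a multiple of it gives $P\{\sup Z\le-u\}\ge e^{-Cu^2}$ for $u\ge1$, and $V_1\le C\,\Phi(Z)$.

Small prior mass implies small posterior mass once the marginal likelihood is bounded below (see Castillo 2008). For arbitrary copulas no sharp bound of this kind is available in advance. We obtain one at sample size $2n$ from the assumed rate at sample size $n$.

**Theorem 4.** *Let $s,\beta>0$, and let the prior be as above and satisfy (A) and (B). There is an $f_0\in\mathscr F(s,\beta)$ such that*

$$\liminf_{n\to\infty}E_0\,\Pi_n\{d_H(f,f_0)\le n^{-\rho}\}=0\qquad\text{for every }\rho>\frac1{2+\gamma_1}.$$

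*If the prior is a $\theta$DDP mixture, the same holds with $\gamma_2$ in place of $\gamma_1$.*

**Proof:** Let $\gamma$ be the relevant exponent. By Theorem 1 or Theorem 2, we can choose $f_0\in\mathscr F(s,\beta)$ with $R(\epsilon)\ge\epsilon^{-\gamma+o(1)}$. It suffices to treat $\rho<1/2$. Choose $\eta\in(0,1)$ so small that

$$0<\rho':=1-\rho(2-\eta)<\rho\gamma .$$

Suppose that the expectation in the statement is at least $2b>0$ for all large $n$. Then $R$ is finite everywhere. Apply Lemma 4 in Appendix A with sample size $2n$ and $\epsilon=n^{-\rho}$. Outside an event of probability $b$, the denominator $\int\prod_{i\le2n}(f/f_0)(Y_i\mid X_i)\,d\Pi$ of the posterior is at least $\exp\{-R(n^{-\rho})-Cn^{\rho'}\}$.

The same integral restricted to any set has expectation at most the prior mass of that set. Hence

$$2b\le b+\exp\{-R((2n)^{-\rho})+R(n^{-\rho})+Cn^{\rho'}\}.$$

It follows that $R((2n)^{-\rho})\le R(n^{-\rho})+Cn^{\rho'}$ for all large $n$. Summing along the powers of two gives $R(n^{-\rho})=O(n^{\rho'})$ on that sequence. This contradicts $R(n^{-\rho})\ge n^{\rho\gamma+o(1)}$. $\square$

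**Theorem 5.** *Let $s>0$ and $0<\beta\le1$. The two priors constructed in Theorem 3 satisfy (A) and (B). Let $\gamma=\gamma_1$ for the wDDP and $\gamma=\gamma_2$ for the $\theta$DDP. Then, for every $f_0\in\mathscr F(s,\beta)$,*

$$E_0\,\Pi_n\{d_H(f,f_0)>n^{-\rho}\}\to0\qquad\text{for every }0<\rho<\frac1{2+\gamma}.$$

**Proof:** Condition (A) was noted above. Condition (B) holds because, with positive probability, $V_1$ is a constant Beta variable. We now use the sieve method of Ghosal, Ghosh and van der Vaart (2000), with square–root summability of the prior as in Walker (2004).

Choose $a$ with $\gamma/(2+\gamma)<a<1-2\rho$, and set $J=\lceil n^a\rceil$. Let $A_j$ be the label used in (6) for component $j$. Consider the event on which

$$\int S_J(x)\,dx\le\frac1n,\qquad\int\mathbf 1\Big\{\max_{j\le J}|\mu_j(x)|>n\Big\}dx\le\frac1n,$$

$$\sum_{j\le J}\log\frac1{\pi(A_j)}\le CJ,\qquad\sum_{j\le J}|\log\sigma_j|\le CJ .$$

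By Markov's inequality, the first two conditions fail with probabilities at most $n\{\alpha/(1+\alpha)\}^J$ and $2nJe^{-n^2/2}$. For large $C$, each of the last two fails with probability at most $e^{-J}$, because $E\,\pi(A_1)^{-1/2}$ and $E\,e^{|\log\sigma_1|}$ are finite. The complement of the event thus has probability at most $e^{-cJ}$.

We partition the event in three steps.

1. Fix the labels $A_1,\ldots,A_J$. Each admissible sequence has probability at least $e^{-CJ}$, so there are at most $e^{CJ}$ choices.
2. Fix the cube of side $n^{-2}$ that contains $(\log\sigma_j)_{j\le J}$, and a point $(\log\sigma_j')$ in it. There are at most $e^{CJ\log n}$ choices.
3. Fix each stick to within $n^{-2}$, and each location, truncated to $[-n,n]$, to within $\sigma_j'n^{-2}$. Both distances are in $L^1(\mathscr X)$.

To count the choices in the last step, note that for each $x$, expression (6) is increasing in $U$ apart from one jump. Given its label, a stick or truncated location therefore traces a curve of total variation at most $4n$ in $L^1(\mathscr X)$. The same is true when it is constant in $x$. The number of choices is at most $\prod_{j\le J}Cn^6(1+1/\sigma_j')\le e^{CJ\log n}$.

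By (8) and (9), each part has $d_H$–diameter $O(n^{-1/2})$. For any $f_1$, there is a test of $f_0$ against the ball of radius $d_H(f_0,f_1)/2$ around $f_1$, with both errors at most $\exp\{-cn\,d_H^2(f_0,f_1)\}$ (Ghosal and van der Vaart 2017, Appendix D). Combine these tests over the parts that meet $\{d_H(f,f_0)>n^{-\rho}\}$. Since $J\log n=o(n^{1-2\rho})$, both errors of the combined test are at most $\exp(-cn^{1-2\rho})$.

Finally, fix $b\in(0,1)$. Apply Theorem 3 and Lemma 4 with $\epsilon=n^{-1/(2+\gamma)}$ and small $\eta$. With probability at least $1-b$, the denominator of the posterior is at least $e^{-o(J)}$. Consequently,

$$E_0\,\Pi_n\{d_H(f,f_0)>n^{-\rho}\}\le b+e^{o(J)}\big(2e^{-cn^{1-2\rho}}+e^{-cJ}\big).$$

The right side tends to $b$, which is arbitrary. $\square$

### 3.5 Extension to shared hyperparameters

In applications, the precision and the mean and variance of the centering measure are often random. The components are then only conditionally independent. Hyperparameters of this kind do not affect Theorem 1.

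**Theorem 6.** *Let $(V_j^0,\mu_j^0)$, $j\ge1$, be independent pairs of processes, with every $V_j^0(x)$ uniform on $(0,1)$. Let $z:\mathscr X\to\mathbb R^d$ be a fixed measurable function, and put*

$$V_j=1-(1-V_j^0)^{1/\alpha},\qquad\mu_j=\vartheta^\top z+\vartheta_0\,\mu_j^0 .$$

*Assume that $(\alpha,\vartheta,\vartheta_0)$ is independent of the pairs, with $\alpha>0$ and $P(\alpha>t)\le\exp(-t^c)$ for some $c>0$ and all large $t$. If the kernels satisfy Definition 1(i), then the conclusion of Theorem 1 holds.*

**Proof:** Use the notation of the proof of Theorem 1, and let $J=K^{C_1}$ for a large integer $C_1$. We have

$$E\,S_J(x)\le P(\alpha>\sqrt J)+(1+J^{-1/2})^{-J}.$$

Hence the event $\mathscr E=\{\int S_J\le2^{-T}/l\}$ fails with probability at most $e^{-KN}$.

Replace $B_\omega$ by $B_\omega\cap\mathscr E$, and require good points to satisfy $S_J(x)\le2^{-T}$ as well. The points that are not good now have measure at most $2/l$. At a good point every active index is at most $J$. Lemma 2 therefore remains valid when the lists are formed from the first $J$ indices only.

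Fix the pairs and the auxiliary randomness, and let the hyperparameter vary. The lists at $x^{(1)},\ldots,x^{(N)}$ are determined by the signs of at most $JN(qK+1)$ affine functions of $(\vartheta,\vartheta_0)$, and by the position of $\alpha$ relative to at most $JNT$ thresholds. They therefore take at most $K^C\le e^N$ different values.

Replace $Z_r(\omega)$ by its maximum over all values of the hyperparameter. This maximum depends on the mixture only through the pairs $(V_j^0,\mu_j^0)$ in group $r$. Condition (i) of Lemma 1 still holds. The bound (5) is multiplied by at most $e^N$, so condition (ii) holds too. Thus $P(B_\omega)\le2e^{-KN}$ for all but a fraction $16e^{-N}$ of the $\omega$, and the proof ends as before. $\square$

## 4 Concluding remarks and future research

The support theorems for DDP mixtures can be made quantitative only up to a limit set by the independence of the components. For homoscedastic regression with $\beta\le1$, we have identified that limit for each of the three versions. With optimal copulas, making the weights constant leaves the exponent unchanged, while making the atoms constant increases it whenever $s>p$. The finite–dimensional hyperparameters of Theorem 6 do not bring the exponent below $\gamma_1$, but a shared regression function does.

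Several questions remain open. Theorems 1, 2, 4 and 6 hold for all $\beta>0$, but matching constructions are given only for $\beta\le1$. Those constructions are not intended for computation, and we have not determined which Gaussian copulas attain the same exponents. Theorem 4 concerns the posterior distribution along a subsequence of sample sizes. It makes no claim about the posterior mean, about priors that change with $n$, or about sticks that violate (B).

## Appendix A

**Lemma 3.** *Let $s>0$, $0<\beta\le1$ and $\delta=2^{-l}$. There are a finite set $\mathscr M_l$ of measurable functions $\mathscr X\to\delta\mathbb Z\cap[-2l,2l]$ and a finite set $\mathscr L_l$ of probability vectors indexed by $|k|\le l^2/\delta$, with*

$$\log|\mathscr M_l|\le C(l/\delta)^{p/s},\qquad\log|\mathscr L_l|\le Cl^3/\delta,$$

*such that every $f_0\in\mathscr F(s,\beta)$ satisfies (10), for all large $l$, with some $\hat m\in\mathscr M_l$ and $\lambda\in\mathscr L_l$. The constant in (10) may depend on $f_0$.*

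**Proof:** The ball of radius $l$ in $C^s(\mathscr X)$ has a uniform $\delta$–net of log–cardinality at most $C(l/\delta)^{p/s}$ (Kolmogorov and Tikhomirov 1961). Round its elements to $\delta\mathbb Z$ to obtain $\mathscr M_l$. Let $\mathscr L_l$ consist of the probability vectors whose entries are multiples of $\delta^4$.

For large $l$, some $\hat m\in\mathscr M_l$ has $\|m-\hat m\|_\infty\le2\delta$. Replacing $m$ by $\hat m$ has a squared Hellinger cost of at most

$$C\int\min(\delta^{2\beta},e^{-c|y|})\,dy\le Cl\delta^{2\beta}.$$

To approximate $g$, put $\sigma=l\delta$, $b_k(y)=\delta\,\phi_\sigma(y-k\delta)$ and $\tilde g=\sum_{k\in\mathbb Z}g(k\delta)\,b_k$. Poisson summation gives $\sum_kb_k(y)=1+O(e^{-l^2})$ uniformly in $y$. By Minkowski's inequality,

$$\big|\sqrt{\tilde g(y)}-\sqrt{g(y)}\big|\le C\Big(\sum_kb_k(y)\,|y-k\delta|^{2\beta}\Big)^{1/2}+Ce^{-l^2}\le C\sigma^\beta .$$

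Also $\tilde g(y)\le Ce^{-c|y|}$. Hence $\int(\sqrt{\tilde g}-\sqrt g)^2\le Cl\sigma^{2\beta}\le Cl^3\delta^{2\beta}$.

Discarding the terms with $|k|\delta>l^2$ changes $\tilde g$ by $O(e^{-cl^2})$ in $L^1$. Normalizing at most doubles the Hellinger error. Rounding the weights to an element of $\mathscr L_l$ costs $O(l^2\delta^3)$ in $L^1$. Since $h^2$ is bounded by the $L^1$ distance, (10) follows. $\square$

**Lemma 4.** *Let the prior be as in Section 3.4 and satisfy (A) and (B). Let $f_0\in\mathscr F(s,\beta)$ and $\eta\in(0,1)$. There is a constant $C$ such that, for all small $\epsilon$, all $n$ and all $b\in(0,1)$, with probability at least $1-b$,*

$$\int\prod_{i\le n}\frac{f}{f_0}(Y_i\mid X_i)\,d\Pi(f)\ge\exp\Big\{-R(\epsilon)-C\log\frac1\epsilon-\frac{n\epsilon^{2-\eta}+1}{b}\Big\}.$$

**Proof:** We may assume $R(\epsilon)<\infty$. We first show that $\mathscr K=\{d_{KL}(f_0,f)\le\epsilon^{2-\eta}\}$ satisfies

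$$\Pi(\mathscr K)\ge\epsilon^Ce^{-R(\epsilon)}. \tag{11}$$

Write $f=V_1\psi_1+(1-V_1)f'$. Here $V_1$, $\psi_1$ and $f'$ are independent, and $f'$ has law $\Pi$. By (B), the event

$$\mathscr E=\Big\{\int V_1\le\epsilon^2,\ d_H(f',f_0)\le\epsilon\Big\}$$

has probability at least $\epsilon^Ce^{-R(\epsilon)}$. On this event, $d_H(f,f_0)\le3\epsilon$.

Put $D=1+\log_+(f_0/f)$. Since $f\ge V_1\psi_1$ and $f_0$ is bounded,

$$D\le C+\log(1/V_1)+\log_+(1/\psi_1).$$

The Beta marginals and (B) give $P\{V_1(x)\le e^{-u}\mid\mathscr E\}\le C\epsilon^{-C}e^{-u}$. Combining this with (A) and the exponential tails of $f_0$, we obtain, for every $k\ge1$,

$$E\Big[\iint D^kf_0\ \Big|\ \mathscr E\Big]\le C_k\log^k(1/\epsilon).$$

With conditional probability at least $1/2$, the double integral is at most twice this bound.

Now use the inequality $u\log u-u+1\le C(1+\log_+u)(\sqrt u-1)^2$ with $u=f_0/f$. Split the integral according to whether $D\le M=\epsilon^{-\eta/2}$. Where $D>M$ we have $f<f_0$, and so $(\sqrt{f_0}-\sqrt f)^2\le f_0$. Therefore

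$$d_{KL}(f_0,f)\le CM\,d_H^2(f,f_0)+CM^{1-k}\iint D^kf_0 .$$

For $k$ large and $\epsilon$ small, the right side is at most $\epsilon^{2-\eta}$. This proves (11).

Finally, let $\ell_n(f)=\sum_{i\le n}\log(f_0/f)(Y_i\mid X_i)$. By Jensen's inequality, the logarithm of the integral in the statement is at least

$$\log\Pi(\mathscr K)-\int\ell_n(f)_+\,d\Pi(f\mid\mathscr K).$$

Since $E_0\,\ell_n(f)_-\le E_0\,e^{-\ell_n(f)}\le1$, the last integral has expectation at most $n\epsilon^{2-\eta}+1$. Markov's inequality and (11) complete the proof. $\square$
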